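# SHARP ITERATION EXPONENTS OF IMAGE SPACE BRANCH-AND-BOUND FOR A CLASS OF MULTIPLICATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the number of iterations of the piecewise linear image space algorithm of Jiao, Wang and Shen can grow on a fixed multiplicative problem as the tolerance $\epsilon$ tends to zero. Suppose that the objective has $p$ affine factors, with $p_+$ positive and $p_-$ negative exponents, and let $q$ be the largest number of disjoint pairs of opposite exponents. We prove that every fixed instance is solved in at most $\epsilon^{-\Theta-o(1)}$ iterations, where $\Theta=\min\{p_+/2,\ p_-/2,\ (p+q)/6\}$. The exponent is attained for all $(p_+,p_-,q)$ outside two explicit families, and it is within $1/3$ of the truth on those families. In particular, when no two exponents are opposite, the worst exponent is exactly $p/6$ for all $p\ge3$, $p\ne5$. The bounds are asymptotic and are not uniform in the instance. The proof combines Kneser's theorem for products of subspaces with an analysis of the near-optimal set at three scales.

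**Key words:** *multiplicative problem, global optimization, image space branch-and-bound, cluster problem, computational complexity*

**Mathematics Subject Classification:** *90C26, 65K05, 14P10*

## 1 Introduction

We consider the multiplicative problem

$$(\mathrm{MP}):\qquad \min_{x\in\mathcal X}\ \prod_{j=1}^p (c_j^\top x+d_j)^{\gamma_j},$$

where $\mathcal X\subset\mathbb R^n$ is a nonempty polytope on which every factor is positive, and the $\gamma_j$ are nonzero real numbers. Let $p_+$ and $p_-$ count the positive and the negative exponents. Let $q$ be the largest number of disjoint pairs $\{i,j\}$ with $\gamma_i+\gamma_j=0$.

The problem is NP-hard [9] and is commonly solved by branching on the values of the factors [4, 5]. Jiao, Wang and Shen [4] relax each logarithm by two linear pieces and bound the number of iterations by $O(\epsilon^{-p})$. Zhang [16] reduces the branching dimension to $p_+$. When the relaxation error is of second order, counting all cells of side $\sqrt\epsilon$ gives an exponent equal to half the branching dimension, that is, $p/2$ or $p_+/2$.

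Such counts ignore pruning. Work on the cluster problem [2, 6, 13] gives much smaller counts under growth conditions at the minimizers, and Munos [11] gives bounds in terms of the dimension of the near-optimal sets. To apply these ideas to every instance of (MP), one must know how flat a product of $p$ powers can be around its minimizers. Degenerate and nonisolated critical points of such products are studied in the theory of hyperplane arrangements [1, 7], but we know of no earlier answer to this question.

Let $N(\epsilon)$ be the number of iterations of the algorithm of [4], as specified in Section 2, and put

$$\Theta=\min\Big\{\frac{p_+}2,\ \frac{p_-}2,\ \frac{p+q}6\Big\}.$$

Our results are as follows.

(i) Every fixed instance satisfies $N(\epsilon)\le\epsilon^{-\Theta-o(1)}$. No nondegeneracy or strict complementarity is assumed.

(ii) Put $m_\pm=p_\pm-q$. Unless $2m_+-m_-=1$ or $2m_--m_+=1$, some instance with the given $(p_+,p_-,q)$ has $1+N(\epsilon)\ge c\,\epsilon^{-\Theta}$. In the two exceptional cases we obtain the lower exponent $\Theta-1/3$.

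(iii) Among instances without opposite exponents, the worst exponent is $p/6$ for every $p\ge3$ other than $5$.

The constants and the $o(1)$ term depend on the instance, so these are not running time bounds in terms of the input size. Our main algebraic tool is the Kneser theorem of Mirandola and Zémor [10], which Li and Liu [8] have applied to dependencies among powers of linear forms.

Section 2 reduces the iteration count to a volume estimate and proves the bounds $p_\pm/2$. Section 3 contains three lemmas on products of subspaces. Section 4 proves the bound $(p+q)/6$. Worst-case examples are given in Section 5, and Section 6 concludes.

## 2 Piecewise Linear Relaxation and Near-Optimal Sets

Let $P\subset\mathbb R^p_{>0}$ be the image of $\mathcal X$ under $t_j=c_j^\top x+d_j$. Then (MP) is equivalent to minimizing $s(t)=\sum_j\gamma_j\ln t_j$ over $P$. Let $s^*$ be the minimum and put $g=s-s^*$.

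We write $G_t$ and $H_t$ for the first and second derivatives of $s$ at $t$, and $H_t(v)=H_t(v,v)$. Throughout, $\delta=\sqrt\epsilon$. The positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, do not depend on $\epsilon$.

### 2.1 The algorithm

Let $T=\prod_j[l_j,u_j]$ be a subrectangle of the bounding box of $P$, with longest edge $\Delta(T)$. The underestimator $\phi_T$ of [4] is obtained from $s$ as follows. If $\gamma_j>0$, replace $\ln t_j$ by its piecewise linear interpolant at $l_j$, $(l_j+u_j)/2$, $u_j$. If $\gamma_j<0$, replace it by the minimum of the two tangents parallel to those chords. Let $J_j$ be the set of at most three points where the replacement is exact. Taylor's formula gives

$$c\sum_j\operatorname{dist}(t_j,J_j)^2\le s(t)-\phi_T(t)\le C\Delta(T)^2\qquad(t\in T).\tag{2.1}$$

Let $LB(T)$ be the minimum of $\phi_T$ on $T\cap P$, attained at $t(T)$. Let $UB$ be the least value $s(t(T))$ found so far. The algorithm starts from the bounding box and repeats the following steps until no rectangle remains.

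**Step 1.** Bisect a longest edge of a rectangle with the least $LB$.

**Step 2.** Apply region reduction to each child. This may delete the child, or at most one slab per coordinate, and $s>UB$ holds throughout every deleted piece.

**Step 3.** Bound the children and update $UB$. Discard every $T$ with $T\cap P=\emptyset$ or $UB-LB(T)\le\epsilon$.

**Remark 2.1.** The subproblem defining $LB(T)$ is the problem (RP) of [4]. The reformulation (LRP) printed there is unbounded when some $\gamma_j>0$, because the corresponding auxiliary variable has no lower bound. We therefore use (RP) itself, which splits into at most $2^{p_+}$ linear programs. Our upper bounds use only $0\le s-\phi_T\le C\Delta(T)^2$, so they also hold for the linear relaxation by a single chord or tangent.

### 2.2 Reduction to a volume estimate

Let $\Lambda(\epsilon)$ be the least number of balls of radius $\delta$ that cover $\{t\in P:g(t)\le\epsilon\}$. The next lemma is a form of the usual counting argument; compare [2, 11].

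**Lemma 2.2.** *For small $\epsilon$,*

$$c\Lambda(\epsilon)\le 1+N(\epsilon)\le C\sum_{i\ge0,\ 4^i\epsilon\le C}\Lambda(4^i\epsilon).$$

*Proof.* At termination, $P$ is covered by $O(1+N(\epsilon))$ discarded rectangles and deleted pieces. Let $t\in P$ with $g(t)\le\epsilon$. If $t$ lies in a discarded $T$, then $s(t)-\phi_T(t)\le2\epsilon$, so $t$ is within $O(\delta)$ of $\prod_jJ_j$ by (2.1). If $t$ lies in a deleted piece, then $s\ge s^*$ on its closure, so $t$ is within $O(\epsilon)$ of the corner at which $s$ is least. This proves the first inequality.

Every bisected $T$ has $LB(T)\le s^*$. Indeed, a minimizer lies either in an active rectangle or in a discarded one, and in the latter case $LB(T)<UB-\epsilon\le s^*$. Together with (2.1), this gives $\epsilon<C\Delta(T)^2$ and $g(t(T))\le C\Delta(T)^2$.

Group the bisected rectangles by the condition $4^{i-1}\epsilon<C\Delta(T)^2\le4^i\epsilon$. Each member of group $i$ meets one of $\Lambda(4^i\epsilon)$ balls of radius $\rho=2^i\delta$. Fix a ball, and consider the tree formed by the members meeting it and their ancestors. This tree branches only at cuts that meet the ball. Along a path, parallel cuts are at least $c\rho$ apart, so each path has $O(1)$ branchings and there are $O(1)$ paths. Each path contains at most $p$ members of the group. The second inequality follows. □

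For a face $F$ of $P$, let $Z_F(\epsilon)$ consist of the points $t\in F$ with $g(t)\le C_0\epsilon$ whose $\delta$-ball in $\operatorname{aff}F$ lies in $F$. Volume is taken in $\operatorname{aff}F$, and a vertex has volume one.

**Lemma 2.3.** *For a suitable constant $C_0$ and small $\epsilon$,*

$$\Lambda(\epsilon)\lesssim\sum_F\delta^{-\dim F}\operatorname{vol}Z_F(\epsilon).$$

*Proof.* Write $P=\{t:\ell_i(t)\ge0\ \forall i\}$ with $\ell_i$ affine and $|\nabla\ell_i|\le1$. Hoffman's error bound [3] and compactness give a constant $C_H$ with the following property. If $\lambda$ is small, $t\in P$, and $\ell_i(t)\le\lambda$ for $i\in I$, then $t$ is within $C_H\lambda$ of a point $t'$ of the face $F=P\cap\{\ell_i=0,\ i\in I\}$.

Let $g(t)\le\epsilon$. By the pigeonhole principle, choose $\lambda\in[\delta,C\delta]$ so that no $\ell_i(t)$ lies in $(\lambda,(C_H+2)\lambda]$. Take $I=\{i:\ell_i(t)\le\lambda\}$. Then $2t-t'\in P$, and the $2\delta$-ball about $t'$ in $\operatorname{aff}F$ lies in $F$.

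Whenever $z\pm v\in P$, nonnegativity of $g$ gives $g(z+v)\le2g(z)+C|v|^2$. Applying this at $t$ and then at $t'$ shows that the $\delta$-ball about $t'$ lies in $Z_F(\epsilon)$. A maximal $2\delta$-separated set of such points $t'$ in each face yields the estimate. □

Let $W$ be the direction space of $F$. Expanding $g(t\pm\delta w)\ge0$ for unit $w\in W$ gives

$$\|G_t|_W\|\lesssim\delta\qquad(t\in Z_F(\epsilon)).\tag{2.2}$$

**Theorem 2.4.** *Let $\mu=\min\{p_+,p_-\}$. Every fixed instance has $N(\epsilon)=O(\epsilon^{-\mu/2})$ if $\mu\ge1$, and $N(\epsilon)=O(\ln(1/\epsilon))$ if $\mu=0$.*

*Proof.* The form $H_t$ is nondegenerate on $\mathbb R^p$, with $p_-$ positive and $p_+$ negative eigenvalues. The kernel of $H_t|_W$ is totally isotropic, so its dimension is at most $\mu$. Near any point of $F$, at least $\dim F-\mu$ components of $G_t|_W$ are therefore part of a coordinate system. By (2.2) and compactness, $\operatorname{vol}Z_F(\epsilon)\lesssim\delta^{\dim F-\mu}$. Now apply Lemmas 2.2 and 2.3. □

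## 3 Products of Subspaces

Products and powers of vectors are taken coordinatewise, and $\mathbf 1$ is the all-one vector. For subspaces, $AB$ denotes the span of all $ab$ with $a\in A$, $b\in B$. Put

$$\langle x,y\rangle=\sum_j\gamma_jx_jy_j,\qquad Q(h)=-\langle h^2,h^2\rangle .$$

The symbol $\perp$ refers to this nondegenerate form, while $|\cdot|$ is the Euclidean norm. For a subspace $B$, define the radical and the complex singular locus of the cubic $\langle h^2,h\rangle$ on $B$:

$$R(B)=\{a\in B:a\perp B^2\},\qquad V(B)=\{h\in B\otimes\mathbb C:h^2\perp B\}.$$

A subspace of $\mathbb R^S$ containing $\mathbf 1$ is *indecomposable* if it is not the direct sum of its projections onto the parts of a nontrivial partition of $S$. We use the following case of Kneser's theorem [10, Theorem 3.3]:

$$\mathbf 1\in A\cap B\ \text{ and }\ AB\text{ indecomposable}\quad\Longrightarrow\quad\dim AB\ge\dim A+\dim B-1.\tag{3.1}$$

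**Definition 3.1.** A *tight block* on $S$ is a subspace $L\subset\mathbb R^S$ of dimension $d+1\ge2$ such that $\mathbf 1\in L$, the space $L^2$ is indecomposable of dimension $2d+1$, and $L^2=L^\perp$ in $\mathbb R^S$.

### 3.1 A dimension inequality

**Lemma 3.2.** *Let $B\subset\mathbb R^p$ satisfy $B\perp\mathbf 1$ and $B\perp B$. There are $m\ge0$ tight blocks $L_i$ on disjoint sets $S_i\subset\{1,\dots,p\}$, with $B|_{S_i}\subset L_i$, such that*

$$\dim R(B)+\dim V(B)+\dim B\le p+q+m-3\kappa,$$

*where $\kappa$ is the codimension of $B\cap\mathcal L$ in $\mathcal L=\bigoplus_iL_i$.*

*Proof.* Add two coordinates with nonzero weights so that all $p+2$ weights sum to zero. Extend $B$ by zeros, and put $\hat B=B\oplus\mathbb R\mathbf 1$ and $\hat A=R(\hat B)$. Then $\mathbf 1\in\hat A$, and each of the three dimensions in the statement increases by one.

Split $\hat A\hat B$ into indecomposable summands. For each part $S$ of the resulting partition, let $A_S$ and $B_S$ be the projections of $\hat A$ and $\hat B$. Denote their dimensions by $a_S$ and $b_S$, and let $v_S=\dim V(B_S)\le b_S$. The summand $A_SB_S$ lies in $\hat A\hat B$, so it is orthogonal to $B_S$. By (3.1), $a_S+2b_S\le|S|+1$. Hence

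$$a_S+v_S+b_S\le|S|+1.$$

Suppose that equality holds. Then $v_S=b_S$, so $B_S^2\subset B_S^\perp$. Also $A_SB_S=B_S^\perp$ by dimension. Thus $B_S^2=A_SB_S$ has dimension $a_S+b_S-1$, and (3.1) forces $A_S=B_S$. If $b_S=1$, then $S$ is an opposite pair. Otherwise $B_S$ is a tight block.

The two new coordinates lie in the same part, because every vector of $\hat A\hat B$ takes equal values on them. Let $L_1,\dots,L_m$ be the tight blocks obtained above on the other parts. Then

$$\sum_S(a_S+v_S+b_S)\le(p+2)+1+q+m.\tag{3.2}$$

Put $\tilde B=\bigoplus_SB_S$. Since $\mathcal L\subset R(\tilde B)$, we have $\hat A\cap\mathcal L=\hat B\cap\mathcal L=B\cap\mathcal L$. Therefore

$$\dim\hat A+\kappa=\dim(\hat A+\mathcal L)\le\sum_Sa_S.$$

For the same reason, the cone $V(\hat B+\mathcal L)$ has dimension $\dim V(\hat B)+\kappa$. On this cone, the condition $h^2\perp\tilde B$ amounts to $\dim\tilde B-\dim\hat B-\kappa$ further homogeneous equations. Each lowers the dimension by at most one, and the solutions lie in $\prod_SV(B_S)$. Hence

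$$\dim V(\hat B)+\dim\hat B+2\kappa\le\sum_S(v_S+b_S).$$

Add the last two inequalities and use (3.2). □

### 3.2 Tight blocks with a nonnegative quartic

The term $m$ in Lemma 3.2 is the obstacle to the bound $(p+q)/6$. The next two lemmas remove it by using fourth-order information.

**Lemma 3.3.** *If $Q\ge0$ on a tight block $L$, then $L$ has a basis $e_0=\mathbf 1,e_1,\dots,e_d$ with $Q(\sum_jy_je_j)=\sum_{j\ge1}y_j^4$.*

*Proof.* The form $\langle\cdot,\cdot\rangle$ is nondegenerate on $L^2/L$. Multiplication induces a symmetric bilinear map $(a,b)\mapsto[ab]$ from $\bar L=L/\mathbb R\mathbf 1$ to $L^2/L$, whose values span $L^2/L$. Both spaces have dimension $d$. The polarization of $Q$ is $Q(a,b,a',b')=-\langle[ab],[a'b']\rangle$.

First, $[v^2]=0$ implies $v=0$ in $\bar L$. Indeed, $Q(b+\lambda v)=Q(b)+4\lambda Q(b,b,b,v)$ is then nonnegative for all $\lambda$ and $b$, so $Q(\cdot,\cdot,\cdot,v)=0$. This gives $vL\subset L$, hence $vL^2\subset L^2$. The level sets of $v$ then decompose $L^2$, so $v$ is constant.

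Next choose $x$ for which the map $a\mapsto[xa]$ has maximal rank, and suppose $[xv]=0$. For each $b$ we have $[bv]=[xz]$ for some $z$, since otherwise $x+\lambda b$ would give a larger rank for small $\lambda\neq0$. Therefore $Q(v,v,b,b')=Q(x,z,v,b')=0$ for all $b,b'$. So $[v^2]=0$ and $v=0$, and the map is bijective.

Define a commutative product on $\bar L$, with unit $x$, by $[x(a\circ b)]=[ab]$. The form $(a,b)=Q(x,x,a,b)$ is nondegenerate, and

$$((a\circ b)\circ a',b')=Q(a,b,a',b').$$

The symmetry of $Q$ makes $\circ$ associative. No nonzero element has square zero, so the algebra is a product of copies of $\mathbb R$ and $\mathbb C$. Moreover $Q(a)=(a^{\circ4},x)$, and the functional $(\cdot,x)$ is nonzero on each factor. Since every complex number is a fourth power, $Q\ge0$ excludes the factors $\mathbb C$. Suitable multiples of the primitive idempotents give the basis. □

For such a block and a positive $t\in\mathbb R^S$, put

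$$\Gamma(a,x)=\langle t^{-2}a,x\rangle,\qquad\omega=\omega(t)=\|\Gamma|_{L\times L}\|^{1/2}.$$

**Lemma 3.4.** *Let $L$ be as in Lemma 3.3. There is a finite list $\mathcal F_L$ of semialgebraic functions on subsets of $\mathbb R^S$, depending only on $L$, such that no sequence of data $t\to\mathbf 1$, $r\to0^+$, $X_0,\dots,X_d\in L^\perp$ satisfies all of the following for $j=0,\dots,d$:*

(a) *$X_j/r\to e_j$;*

(b) *$\Gamma(a,X_j)=o(r^3(\omega+r))$ for every $a\in L$;*

(c) *whenever $f\in\mathcal F_L$ is defined at $t$ and $|f(t)|\le1/r$, its derivative $\dot f$ at $t$ along $X_j$ exists, and $|\dot f|\lesssim|f(t)|+r^6$.*

*Proof.* The list consists of the components of the functions differentiated below, for all indices $i$ and both values of $\lambda$. Each is a function of $t$ alone, and all choices are made semialgebraically.

Suppose that such a sequence exists. We pass to subsequences freely. By (b), choose $\eta\ge r^6$ with

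$$\eta=o(r^2(\omega+r)),\qquad\Gamma(a,X_j/r)=O(\eta)\quad(a\in L).$$

Let $L_0=\operatorname{span}(e_1,\dots,e_d)$ and $Y=\operatorname{span}(e_1^2,\dots,e_d^2)$, so that $L^\perp=L\oplus Y$.

*Step 1: an approximate kernel vector.* Let $b=b(t)\in L$ be bounded. Write $t^{-2}b=b^\sharp+z$, where $b^\sharp$ is the Euclidean projection onto $L$. The vectors $X_j/r$ and $e_i^2$ converge to a basis of $L^\perp$, so

$$|z|\lesssim\|\Gamma(b,\cdot)|_Y\|+\eta.$$

Differentiate $t^{-2}b=b^\sharp+z$ along $X_j$, and pair the result with $ba$, where $a\in L$. Since $L\perp L^2$, we have $\langle\dot b^\sharp,ba\rangle=0$ and $\langle t^{-2}\dot b,ba\rangle=\langle z,\dot ba\rangle$. By (c),

$$\langle t^{-3}b^2a,X_j\rangle=O(|z|+r^6).\tag{3.3}$$

If $\Gamma(b,\cdot)|_Y=o(r)$, then dividing (3.3) by $r$ shows that every limit $\bar b$ satisfies $\bar b^2\perp L^2$. Thus $Q(\bar b)=0$, and $\bar b\in\mathbb R\mathbf 1$.

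We apply this observation twice. First take a unit $b\in L_0$ minimizing $\|\Gamma(b,\cdot)|_Y\|$. Its limit is not in $\mathbb R\mathbf 1$, so

$$\text{the }d\times d\text{ matrix }\Gamma|_{L_0\times Y}\text{ has an inverse of norm }O(1/r).\tag{3.4}$$

Second, since $\dim L>\dim Y$, there is a nonzero $b\in L$ with $\Gamma(b,Y)=0$. Scale it so that a coordinate of largest modulus in the basis $(e_j)$ equals $1$. Then $b=\mathbf 1+y$ with $y\in L_0$, $y\to0$, and $z=O(\eta)$. We keep this $b$ from now on.

*Step 2: a parametrization of $t$.* Write $b^\sharp=u^{-2}(\mathbf 1+y')$, where $u\to1$ is a scalar and $y'\in L_0$ tends to zero. Then

$$t=u\,\varphi(y,y')+O(\eta),\qquad\varphi(\xi,\xi')=\sqrt{(1+\xi)/(1+\xi')}.\tag{3.5}$$

Let $y_j,y_j'$ be the coordinates in the basis $(e_j)$. Let $\sigma=\max_j\max\{|y_j|,|y_j'|\}$, and assume that the maximum is attained at a fixed index $i$. Dots now denote derivatives along $X_i$. By (c), $\dot y,\dot y'=O(\sigma+r^6)$. Differentiate (3.5), and take the $e_0$ and $e_i$ coordinates in a basis of $\mathbb R^S$ extending $(e_j)$. This gives

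$$\dot u=o(r)+O(\sigma^2),\qquad\dot y_i-\dot y_i'=2r+o(r)+O(\sigma^2).\tag{3.6}$$

In particular, $r\lesssim\sigma$. By (3.5), $t^{-2}$ is within $O(\sigma^2+\eta)$ of $L$, so $\omega\lesssim\sigma$. Hence $\eta=o(r^2\sigma)$.

*Step 3: two polynomial relations.* Since $b\to\mathbf 1$, we have $L^\perp=bL\oplus Y$. Write $X_j/r=bh_j+n_j$ with $h_j\in L$, $h_j\to e_j$ and $n_j\in Y$. For $a\in L$ we have $\Gamma(a,bh_j)=\langle z,ah_j\rangle=O(\eta)$. Hence $\Gamma(a,n_j)=O(\eta)$, and (3.4) gives $n_j=O(\eta/r)$. Now (3.3) yields

$$\langle(b/t)^3,w\rangle=O(\eta/r)=o(r\sigma)\qquad(w\in L^2).\tag{3.7}$$

By (3.5), $(b/t)^3=u^{-3}\psi(y,y')+O(\eta)$, where $\psi(\xi,\xi')=((1+\xi)(1+\xi'))^{3/2}$. The quadratic and cubic Taylor terms of $\psi$ are

$$\psi_2=\tfrac38(\xi^2+6\xi\xi'+\xi'^2),\qquad\psi_3=-\tfrac1{16}(\xi+\xi')(\xi^2-10\xi\xi'+\xi'^2).$$

They have no common zero other than the origin. Taking $w=e_i^2$ and $w=e_i$ in (3.7), and using Lemma 3.3, we obtain

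$$\psi_2(y_i,y_i')=O(\sigma^3)+o(r\sigma),\qquad\psi_3(y_i,y_i')=O(\sigma^4)+o(r\sigma).$$

The first expression is $o(\sigma^2)$, so $|\psi_3(y_i,y_i')|\ge c\sigma^3$. The second relation then gives $\sigma^2=o(r)$. Returning to the first, we get $\psi_2(y_i,y_i')=o(r\sigma)$. Therefore

$$y_i'-\lambda y_i=o(r),\qquad|y_i|\ge c\sigma,$$

for one of the values $\lambda=-3\pm2\sqrt2$. By (c) and (3.6), $(1-\lambda)\dot y_i=2r+o(r)$ and $\dot u=o(r)$.

*Step 4: the contradiction.* The cubic Taylor term of $\varphi$ is

$$\varphi_3=\tfrac1{16}(\xi-\xi')(\xi^2+2\xi\xi'+5\xi'^2),$$

and $\varphi_3(1,\lambda)\ne0$. By (3.5), $\langle t,e_i\rangle=-u\varphi_3(y_i,y_i')+O(\sigma^4+\eta)$. Hence

$$\langle t,e_i\rangle+u\varphi_3(1,\lambda)y_i^3=o(\sigma^2r).$$

By (c), the derivative of the left side along $X_i$ is $o(\sigma^2r)$. But $\langle X_i,e_i\rangle=0$, so this derivative has modulus at least $c\sigma^2r$, a contradiction. □

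## 4 Computational Complexity of the Algorithm

### 4.1 A selection lemma

"Definable" refers to the real field with exponentiation, which is o-minimal [14]. We use the following standard facts [12].

- Choices can be made definably.
- Definable functions are $C^1$ outside a null set, and definable sets have null boundaries.
- In a definable family, the connected components of the members are uniformly bounded in number and form a definable family.

The next lemma, in the spirit of the volume bounds for tame sets in [15], selects a point at which estimates may be differentiated.

**Lemma 4.1.** *Along a sequence $\epsilon\to0$, let $Z\subset\mathbb R^\nu$ be uniformly bounded sets of positive volume, and let $f_1,\dots,f_J$ be functions on subsets of $Z$. Suppose that $J$ is fixed and that all these objects belong to fixed definable families. Then there are interior points $t\in Z$ and uniformly bounded ellipsoids $\mathcal E$, centered at zero, such that*

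$$\operatorname{vol}\mathcal E\gtrsim\operatorname{vol}Z/\ln^\nu(1/\epsilon).$$

*Moreover, each $f_j$ that is defined at $t$ with $|f_j(t)|<1/\epsilon$ is $C^1$ near $t$ and satisfies*

$$|df_j(t)X|\le|f_j(t)|+\epsilon\qquad(X\in\mathcal E).\tag{4.1}$$

*Proof.* Add the coordinate functions to the list. Replace $f_j$ by zero wherever it is undefined or $|f_j|\ge1/\epsilon$. Put $\Phi_j=\operatorname{arsinh}(f_j/\epsilon)$, so that $|\Phi_j|\lesssim\ln(1/\epsilon)$.

For each set $I$ of $\nu$ indices, the number of isolated points in a fiber of $\Phi_I$ is uniformly bounded. The area formula gives $\int_Z|\det d\Phi_I|\lesssim\ln^\nu(1/\epsilon)$. By the Cauchy–Binet formula, some point $t$ outside the exceptional null sets satisfies

$$\det(d\Phi^\top d\Phi)^{1/2}\lesssim\ln^\nu(1/\epsilon)/\operatorname{vol}Z.$$

Take $\mathcal E=\{X:|d\Phi(t)X|\le1\}$. Then (4.1) follows from $d\Phi_j=df_j/(f_j^2+\epsilon^2)^{1/2}$. The ellipsoid is bounded because the coordinates are in the list. □

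### 4.2 The main bound

**Theorem 4.2.** *Every fixed instance of (MP) satisfies $N(\epsilon)\le\epsilon^{-(p+q)/6-o(1)}$ as $\epsilon\to0$.*

*Proof.* Fix a face $F$ of dimension $\nu\ge1$ with direction space $W$. Suppose that, along a sequence $\epsilon\to0$,

$$\delta^{-\nu}\operatorname{vol}Z_F(\epsilon)=\epsilon^{-\theta+o(1)},\qquad\theta>0.$$

By Lemmas 2.2 and 2.3, it suffices to prove $\theta\le(p+q)/6$. We may pass to subsequences. We may also replace $Z_F(\epsilon)$ by a subset $Z$ that retains an $\epsilon^{o(1)}$ fraction of its volume.

*Step 1: a regularized Hessian.* Restrict to a cube of side $1/\ln(1/\epsilon)$, so that $Z$ shrinks to a single point. After a fixed rescaling of the coordinates, this point is $\mathbf 1$. By (2.2), $W\perp\mathbf 1$. The kernel of $H_{\mathbf 1}|_W$ is $K=W\cap W^\perp$.

Let $\ell_i\ge0$ be the facet inequalities of $F$, with linear parts $\ell_i'$. On $Z$ we have $\ell_i\gtrsim\delta$. So we may assume that $\beta_i\le\ell_i\le2\beta_i$ on $Z$, for numbers $\beta_i\gtrsim\delta$. In analogy with the Dikin ellipsoid of interior point methods, define

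$$D(v)=\epsilon\sum_i(\ell_i'v/\beta_i)^2+\epsilon^{1/3}|v|^2\qquad(v\in W).$$

If $t\in Z$ and $D(v)\le\epsilon$, then $t\pm v\in F$ and $|v|^3\le\epsilon$. Expanding $g(t\pm v)\ge0$ gives

$$|G_tv|\le\tfrac12H_t(v)+C\epsilon.$$

Put $M_t=H_t|_W+(2C+1)D$. Taking $D(v)=\epsilon$ shows that $M_t\ge D$. Taking $M_t(v)=\epsilon$ and using homogeneity then gives

$$|G_tv|\lesssim\delta\,M_t(v)^{1/2}\qquad(t\in Z,\ v\in W).\tag{4.2}$$

The eigenvalues of $M_t$ lie between $\epsilon^{1/3}$ and a constant. Choose a definable orthonormal eigenbasis $\xi_1(t),\dots,\xi_\nu(t)$. Restrict the eigenvalues to dyadic intervals, and the eigenvectors to cubes of side $1/\ln(1/\epsilon)$. We may then assume that, uniformly on $Z$,

$$\xi_i(t)\to\bar\xi_i,\qquad M_t(\xi_i(t))=\epsilon^{\alpha_i+o(1)}.$$

Let $\tau\in(0,1/6)$ with $2\tau\notin\{\alpha_1,\dots,\alpha_\nu\}$, and put $r=\epsilon^\tau$. Note that $\delta=o(r^3)$. Call $\xi_i$ *small* if $\alpha_i>2\tau$, and set

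$$B=K\cap\operatorname{span}\{\bar\xi_i:\alpha_i>2\tau\}.$$

Only finitely many spaces $B$ arise as $\tau$ varies, and each satisfies the hypotheses of Lemma 3.2. The definition has the following consequence.

$(*)$ If unit vectors $v\in W$ tend to $h$, with $H_t(v,\cdot)|_W\to0$ and $M_t(v)\lesssim r^2$, then $h\in B$.

*Step 2: selection of a point.* For each $B$, fix subspaces $U_1,U_2\subset W$, of codimensions $\dim B$ and $\dim V(B)$ in $W$, such that $U_1\cap B=U_2\cap V(B)=\{0\}$. Generic real subspaces have these properties. For $U\in\{U_1,U_2\}$, let $\pi_U(t)$ be the lexicographically least point in the closure of the component of $Z\cap(t+U)$ containing $t$.

Also fix $L_1,\dots,L_m$, $\mathcal L$ and $\kappa$ as in Lemma 3.2. Put $\omega_i(t)=\|H_t|_{L_i}\|^{1/2}$ and $r_0^2=\epsilon^{1/3}+\|D|_B\|$. Define a norm on $\mathcal L$ by

$$\|b\|_t^2=\sum_i(\omega_i(t)+r_0)^2\,\big|b|_{S_i}\big|^2.$$

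Let $\Pi_t$ be the orthogonal projection of $\mathcal L$ onto $B\cap\mathcal L$ for this norm, and let $\zeta_t=G_t\Pi_t$. On $B\cap\mathcal L$ we have $M_t(b)\lesssim\|b\|_t^2$. So (4.2) gives

$$|\zeta_tb|\lesssim\delta\|b\|_t\qquad(b\in\mathcal L).\tag{4.3}$$

Apply Lemma 4.1 in $\operatorname{aff}F$ to the components of the following functions of $t$:

- $\ell_i(t)$, $G_t|_W$, $\xi_i(t)$ and $M_t\xi_i(t)$;
- $t-\pi_{U_1}(t)$, $t-\pi_{U_2}(t)$ and $\zeta_t$, for each $B$;
- $f(t|_{S_i})$ for $f\in\mathcal F_{L_i}$, for each $B$ and each of its blocks on which $Q\ge0$.

This list is finite and does not depend on $\tau$. Denote the selected point by $t^\circ$. Let the semiaxes of $\mathcal E$ be $\epsilon^{w_i+o(1)}$, where $w_i\ge0$, and put $k(a)=\#\{i:w_i<a\}$. The volume estimate gives

$$\theta\le\sum_i(\tfrac12-w_i)\le\int_0^{1/2}k(a)\,da=\int_0^{1/6}\Big[k(\tau)+k(\tfrac16+\tau)+k(\tfrac12-\tau)\Big]d\tau.\tag{4.4}$$

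We now fix $\tau$ as in Step 1 and bound the three terms.

*Step 3: the fine and middle scales.* Let $t,t'\in Z$, $v=t'-t$ and $\rho=|v|$. Direct computation gives

$$H_t(v)+H_{t'}(v)-2(G_{t'}-G_t)v=-\sum_j\gamma_j\frac{v_j^4}{t_j^2t_j'^2}.$$

Since $|\ell_i'v|\le\beta_i$, this identity and (4.2) imply

$$M_t(v)\lesssim\epsilon+\epsilon^{1/3}\rho^2+\rho^4.\tag{4.5}$$

By (2.2), also $H_t(v,\cdot)|_W=O(\delta+\rho^2)$. Let $h$ be a limit of $v/\rho$ along a subsequence.

If $\rho=\epsilon^{1/2-\tau}$, then (4.5) and $(*)$ give $h\in B$.

If $\rho=\epsilon^{1/6+\tau}$, then $M_t(v)\lesssim\epsilon^{1/3}\rho^2$, and again $h\in B$. Let $\xi$ be a small eigenvector at $t$. Since $\rho=o(r^2)$, both $M_t(\xi)$ and $M_{t'}(\xi)$ are $o(r^2)$. By (4.2), $G_t\xi$ and $G_{t'}\xi$ are $O(\delta r)=o(\rho^2)$. The Cauchy–Schwarz inequality for $M_t$ and for $D\le M_t$ gives

$$|H_t(v,\xi)|\lesssim(M_t(v)M_t(\xi))^{1/2}=o(\epsilon^{1/6}\rho r)=o(\rho^2).$$

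On the other hand,

$$(G_{t'}-G_t)\xi=H_t(v,\xi)+\langle t^{-3}v^2,\xi\rangle+O(\rho^3).$$

Therefore $h^2\perp B$, that is, $h\in V(B)$.

Let $(U,a)$ be $(U_1,\frac12-\tau)$ or $(U_2,\frac16+\tau)$. We have shown that, for small $\epsilon$, no two points of $Z$ differ by a vector in $U$ of length $\epsilon^a$. By connectedness, $|t-\pi_U(t)|\le\epsilon^a$ on $Z$. Near $t^\circ$, the function $\pi_U$ is constant along $U$. Thus (4.1) gives $|X|\lesssim\epsilon^a$ for $X\in\mathcal E\cap U$. The span of the axes with $w_i<a$ therefore meets $U$ trivially, and

$$k(\tfrac12-\tau)\le\dim B,\qquad k(\tfrac16+\tau)\le\dim V(B).\tag{4.6}$$

*Step 4: the coarse scale.* From now on $t=t^\circ$. Let $E$ be the span of the axes with $w_i<\tau$. Vectors of $E$ of length $O(r)$ lie in $\mathcal E$ for small $\epsilon$. We claim that, if $X\in E$, $|X|=r$ and $X/r\to h$, then

$$h\in R(B)\quad\text{and}\quad Q(h)\ge0.\tag{4.7}$$

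By (4.1), $H_t(X,\cdot)|_W=O(\delta)$ and $|\ell_i'X|\le3\beta_i$. Hence $M_t(X)\lesssim\delta r+\epsilon^{1/3}r^2\lesssim r^4$, and $(*)$ gives $h\in B$.

Let $\xi,\xi'$ be small eigenvectors. Differentiate $M_t\xi=O(r^2)$ along $X$ by (4.1), and evaluate on $\xi'$. Since $D$ does not depend on $t$, this gives

$$2\langle t^{-3}X\xi,\xi'\rangle+M_t(\dot\xi,\xi')=O(r^2).$$

Here $\dot\xi=O(1)$, so the second term is $O(r^2)$. Dividing by $r$ shows that $h\perp B^2$.

Finally, $t\pm X/3\in F$, so

$$0\le g(t+X/3)+g(t-X/3)=O(\epsilon+\delta r)+\tfrac12(r/3)^4(Q(h)+o(1)).$$

As $\epsilon+\delta r=o(r^4)$, the claim follows.

*Step 5: each tight block removes one dimension.* Let $E'$ consist of those $X\in E$ for which $X\perp\mathcal L$ and the derivative of $G_t|_{\mathcal L}-\zeta_t$ along $X$ vanishes. The first requirement imposes at most $\kappa$ conditions, because $W\perp B$. So does the second, because $G_t|_{\mathcal L}-\zeta_t$ always annihilates $B\cap\mathcal L$. Along a subsequence, $E'$ converges to a space $\bar E$ with $\dim\bar E\ge k(\tau)-2\kappa$. By (4.7), $\bar E\subset R(B)$ and $Q\ge0$ on $\bar E$.

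We have $r_0=o(r)$. Indeed, if $\ell_i'$ does not vanish on $B$, then it stays away from zero on some small eigenvector $\xi$. Hence $\epsilon/\beta_i^2\lesssim D(\xi)\le M_t(\xi)=o(r^2)$.

Suppose that $Q\ge0$ on $L_i$ and that $\bar E|_{S_i}=L_i$. Choose $X_j\in E'$ of length $O(r)$ with $X_j|_{S_i}/r\to e_j$. These restrictions lie in $L_i^\perp$. For $a\in L_i$, the derivative of $G_ta$ along $X_j$ is $-\Gamma(a,X_j)$, and it equals the derivative of $\zeta_ta$. By (4.1) and (4.3),

$$|\Gamma(a,X_j)|\lesssim\delta(\omega_i+r)=o(r^3(\omega_i+r)).$$

Since $\epsilon\le r^6$, conditions (a)–(c) of Lemma 3.4 all hold, which is impossible.

For each $i$ we can therefore choose $h_i\in L_i$ as follows. If $Q\ge0$ on $L_i$, take $h_i\notin\bar E|_{S_i}$. Otherwise take $h_i$ with $Q(h_i)<0$.

Suppose that $\sum_i\lambda_ih_i\in\bar E$. Projecting onto $S_i$ shows that $\lambda_i=0$ for the blocks of the first kind. Then $0\le Q(\sum_i\lambda_ih_i)=\sum_i\lambda_i^4Q(h_i)$ shows the same for the others. So $\bar E$ and $\operatorname{span}(h_1,\dots,h_m)$ are independent subspaces of $R(B)+\mathcal L$. This space has dimension $\dim R(B)+\kappa$, since $B\cap\mathcal L\subset R(B)$. Consequently,

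$$k(\tau)\le\dim R(B)+3\kappa-m.\tag{4.8}$$

By (4.6), (4.8) and Lemma 3.2, the integrand in (4.4) is at most $p+q$ for all but finitely many $\tau$. Hence $\theta\le(p+q)/6$. □

Theorems 2.4 and 4.2 together give $N(\epsilon)\le\epsilon^{-\Theta-o(1)}$.

## 5 Worst-Case Examples

Every polytope $P\subset\mathbb R^p_{>0}$ defines an instance, with $\mathcal X=P$ and the coordinates as factors. By Lemma 2.2, it suffices to bound $\Lambda(\epsilon)$ from below.

**Example 1.** For two or three exponents with sum zero, take $P=\{u\mathbf 1:1\le u\le2\}$. Then $s=0$ on $P$, so $\Lambda(\epsilon)\gtrsim\epsilon^{-1/2}$.

**Example 2.** Take two positive and two negative exponents with sum zero. The space $\mathbf 1^\perp/\mathbb R\mathbf 1$ has signature $(1,1)$. So there is a nonconstant $h$ with $\langle h,\mathbf 1\rangle=\langle h,h\rangle=0$, and $\chi(x)=s(\mathbf 1+xh)$ is $O(x^3)$.

If the cubic coefficient of $\chi$ also vanishes, the Vandermonde determinant shows that the weights on each value of $h$ sum to zero, and then $\chi\equiv0$. In either case, after replacing $h$ by $-h$ if necessary, $\chi\ge0$ on a short interval $[0,x_0]$. On

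$$P=\{u\mathbf 1+xh:1\le u\le2,\ 0\le x\le x_0\}$$

we have $s=\chi(x/u)$. The $\epsilon$-optimal set has area at least $c\epsilon^{1/3}$, so $\Lambda(\epsilon)\gtrsim\epsilon^{-2/3}$. A concrete instance is

$$\min\Big\{\frac{(u+x)^8(u+4x)}{u^3(u+2x)^6}:\ 1\le u\le2,\ 0\le x\le1\Big\},$$

for which $\chi'(x)=24x^2/((1+x)(1+2x)(1+4x))$.

**Theorem 5.1.** *Let $0\le q\le\min\{p_+,p_-\}$ and $m_\pm=p_\pm-q$. If neither $2m_+-m_-$ nor $2m_--m_+$ equals $1$, then some instance with parameters $(p_+,p_-,q)$ satisfies $1+N(\epsilon)\ge c\epsilon^{-\Theta}$ for all small $\epsilon$. Otherwise the same statement holds with $\Theta-1/3$ in place of $\Theta$.*

*Proof.* In a Cartesian product of the examples, the volume bounds for the near-optimal sets multiply, so the exponents add. We use $q$ pairs $(1,-1)$, together with groups of the types

$$\mathrm{I}=(4,-2,-2),\qquad\mathrm{II}=(3,3,-6),\qquad\mathrm{III}=(3,5,-2,-6).$$

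Unused coordinates are fixed at $1$ and receive the exponent $3$ or $-2$. No further opposite pairs arise. Put $\alpha=2m_+-m_-$ and $\beta=2m_--m_+$.

If $\alpha\le0$, then $m_+$ groups of type I give the total exponent $p_+/2\ge\Theta$. The case $\beta\le0$ is symmetric.

If $\alpha,\beta\ge2$, choose $j\in\{0,1,2\}$ with $2j\equiv\alpha\equiv\beta\pmod3$. Take $(\beta-2j)/3$ groups of type I, $(\alpha-2j)/3$ of type II, and $j$ of type III. These numbers are nonnegative, and the groups use all coordinates. The exponent is $q/2+(p-2q)/6=(p+q)/6$.

If $\alpha=1$, then $m_+-1$ groups of type I give the exponent $(p_+-1)/2=\Theta-1/3$. The case $\beta=1$ is symmetric. □

**Corollary 5.2.** *Let $p\ge3$ and $p\ne5$. Over all instances with $p$ factors and no two opposite exponents, the maximum of*

$$\limsup_{\epsilon\to0}\frac{\ln(1+N(\epsilon))}{\ln(1/\epsilon)}$$

*is exactly $p/6$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, write $p$ as a sum of threes and fours, and use groups of types I and III. □

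**Remark 5.3.** The examples can be made full-dimensional, so that no factor is constant and no two factors are proportional. Add to $P$ a small box $\prod_j\operatorname{sign}(\gamma_j)[0,a]$. The function $s$ increases in the added directions, so the optimal value is unchanged and every near-optimal point remains near-optimal.

## 6 Conclusion

On every fixed instance of (MP), the image space algorithm stops after at most $\epsilon^{-\Theta-o(1)}$ iterations, where $\Theta=\min\{p_+/2,p_-/2,(p+q)/6\}$. This exponent is best possible, with or without region reduction, except perhaps when $2m_+-m_-=1$ or $2m_--m_+=1$. The exact exponent in those two cases is not determined here. Nor is the exact exponent for a prescribed vector $\gamma$, in particular when no subset of the exponents sums to zero.
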